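# How Many Gaussians Does It Take to Improve Mixture Steering? An Exact Trade-off for Isotropic Mixtures in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture policies steer one Gaussian mixture model (GMM) to another by weighting affine controllers through a linear program. One may hope to lower their cost by approximately splitting the distributions into more Gaussians. We determine exactly what this achieves for a single integrator with a fixed horizon and centered isotropic boundary components whose variances differ by order $n^{-1/2}$, as the dimension $n$ grows. With $e^{nR+o(n)}$ arbitrary Gaussian components per step, the least control cost converges to the value of a scalar steering problem whose variances are multiplied by $1-e^{-4R}$. Subexponentially many components therefore gain nothing over the linear program, whose cost can exceed the optimum by any factor. Except for a degenerate case, no finite $R$ reaches the optimum. The same trade-off holds for discrete-time Schrödinger bridges with vanishing noise. At fixed noise, we prove an explicit lower bound that rules out any finite approximation ratio with subexponentially many components, already for two components at each end.

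## I. Introduction

Density steering (DS) and Schrödinger bridge (SB) problems ask for the cheapest stochastic process with given initial and terminal laws. Both are tractable between Gaussians. Between GMMs, a feasible solution is obtained by connecting the components in pairs and distributing the mass among the pairs [1]–[5]. Rapakoulias, Liu, and Tsiotras [1] give a Markovian discrete-time version, in which the pair is redrawn at every step. It matches the control cost of Balci and Bakolas [2], and its SB cost is no larger.

These constructions are known to be suboptimal. Ganguly et al. [6] and Del Moral et al. [7] study the class of bridges that respect the components. Huang [8] finds the asymptotic error of such constructions in continuous time, and traces it to their inability to cut a component into pieces. This suggests a remedy. The construction of [1] accepts any family of Gaussian chains, so one can first approximate each component by many narrower ones. In fixed dimension, GMMs approximate every law, so enough components always suffice.

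We ask how many are needed. We allow arbitrary means and covariances, a new decomposition at every step, and vanishing errors in all marginals. For the family (3) below, with the horizon fixed and $n\to\infty$, we prove the following.

- With $e^{nR+o(n)}$ components, the best DS cost is exactly $V(1-e^{-4R})$, where $V$ is the value of a scalar problem. The cost in [1] tends to $V(0)$, and the true optimum tends to $V(1)$ (Theorems 1 and 2).
- Guaranteeing a DS approximation factor $C$ for $m+1\ge3$ boundary components requires at least $((m-1)/\log C)^{n/4-o(n)}$ components (Corollary 1).
- The same trade-off governs the SB when the noise vanishes (Theorem 3). At fixed noise, redrawing the label and subexponential splitting together save at most a logarithmic term relative to the linear program (Theorem 4).

## II. Preliminaries

Let $\gamma_c$ be the scalar law $\mathcal N(0,c)$, with $\gamma_0=\delta_0$. Gaussian characteristic functions have no zeros, so $\gamma_c$ can be cancelled from both sides of a convolution identity. We write TV for total variation and $d_P$ for the Prokhorov distance. Recall that $d_P\le\min(\mathrm{TV},W_2^{1/2})$, and that $d_P\to0$ provides couplings at distance $o_P(1)$. All lower bounds below also hold along subsequences of dimensions.

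### A. Discrete-Time Density Steering and Schrödinger Bridges

Fix $N\ge1$ and let $\epsilon_n\to\epsilon\in[0,\infty)$. The DS problem in $\mathbb R^n$ has dynamics and cost

$$x_{k+1}=x_k+u_k+\sqrt{\epsilon_n}\,w_k,\qquad J_n=\sum_{k=0}^{N-1}\mathbb E|u_k|^2. \tag{1}$$

The $w_k$ are independent standard Gaussians. Policies are causal and may use memory and randomization.

In the SB problem, $\epsilon_n>0$ and a path law $p$ costs $K_n=\mathrm D_{\rm KL}(p\|q)$, where $q$ is the uncontrolled walk started from $p_0$. Let $J_n^*$ and $K_n^*$ be the optimal values under the exact constraints $x_0\sim\rho_0$ and $x_N\sim\rho_N$. By the chain rule and convexity, the path law of any policy satisfies $K_n\le J_n/(2\epsilon_n)$.

### B. Mixture Policies and Their Rate

Given affine controllers $u^\ell_k$, their Gaussian state densities $p^\ell_k$, and weights $\lambda_\ell$, the policy of [1] is

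$$u_k=u_k^\ell(x_k)\quad\text{with probability proportional to }\lambda_\ell\,p_k^\ell(x_k). \tag{2}$$

Its SB version mixes Gaussian transition kernels with the same probabilities. In [1], $\ell$ is a pair of boundary components, and $\lambda$ minimizes the weighted sum of pairwise optimal costs over all couplings of the boundary weights. Denote the values of these linear programs by $J_n^{\rm LP}$ and $K_n^{\rm LP}$. The DS policy costs $J_n^{\rm LP}$, and the SB chain costs at most $K_n^{\rm LP}$ [1, Theorems 2 and 3].

Under (2), the law of $(x_k,u_k)$ is a GMM with one component per label. We retain only an approximate form of this property.

**Definition 1.** A sequence of laws has *rate* $R\in[0,\infty)$ if it is within $d_P$-distance $o(1)$ of mixtures of at most $e^{nR+o(n)}$ Gaussians, with arbitrary weights, means, and possibly singular covariances. Every sequence has rate $\infty$.

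A sequence of policies is *$R$-admissible* if the laws of $x_0$ and $x_N$ are within $d_P$-distance $o(1)$ of $\rho_0$ and $\rho_N$, and each $(x_k,u_k)$ has rate $R$. For path laws, replace $u_k$ by $x_{k+1}-x_k$.

The definition covers randomizing once, randomizing at every step, and refitting the mixture between steps.

### C. The Boundary Distributions

Fix finitely supported laws $\alpha=\sum_i\alpha_i\delta_{a_i}$ and $\beta=\sum_j\beta_j\delta_{b_j}$ on $\mathbb R$. Set $t_{k,n}=1+k\epsilon_n$ and, for large $n$,

$$\rho_0=\sum_i\alpha_i\,\mathcal N\Big(0,\big(1+\tfrac{2a_i}{\sqrt n}\big)I\Big),\qquad 
\rho_N=\sum_j\beta_j\,\mathcal N\Big(0,\big(t_{N,n}+\tfrac{2b_j}{\sqrt n}\big)I\Big). \tag{3}$$

Define

$$t_k=1+k\epsilon,\qquad c_k=\frac{t_k^2}{2},\qquad \tau_k=c_{k+1}-c_k=\epsilon t_k+\frac{\epsilon^2}{2},\qquad z_k(x)=\frac{|x|^2-nt_{k,n}}{2\sqrt n}.$$

The laws of $z_0$ under $\rho_0$ and of $z_N$ under $\rho_N$ converge to $\alpha*\gamma_{c_0}$ and $\beta*\gamma_{c_N}$. The convergence holds in TV, by the local limit theorem for $\chi^2$ variables.

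### D. A Scalar Steering Problem

For $\kappa\in[0,1]$, let $V(\kappa)$ be the least value of $\sum_k\mathbb E d_k^2/t_k$ over causal randomized controls of

$$y_{k+1}=y_k+d_k+\sqrt{\kappa\tau_k}\,\omega_k,\qquad y_0\sim\alpha*\gamma_{\kappa c_0},\quad y_N\sim\beta*\gamma_{\kappa c_N}, \tag{4}$$

with independent standard Gaussian $\omega_k$. In terms of the laws $\pi_k$ of $y_k$ and $\sigma_k$ of $y_k+d_k$,

$$\begin{gathered}V(\kappa)=\min\sum_{k=0}^{N-1}\frac{W_2^2(\pi_k,\sigma_k)}{t_k}\quad\text{subject to}\\ \pi_0=\alpha*\gamma_{\kappa c_0},\qquad \pi_{k+1}=\sigma_k*\gamma_{\kappa\tau_k},\qquad \sigma_{N-1}=\beta*\gamma_{\kappa c_{N-1}}.\end{gathered} \tag{5}$$

The minimum is attained, by tightness and lower semicontinuity. The triangle and Cauchy–Schwarz inequalities, with equality along a geodesic, give

$$V(0)=\frac{W_2^2(\alpha,\beta)}{\sum_{k<N}t_k},\qquad V(\kappa)=\frac{W_2^2(\alpha*\gamma_{\kappa/2},\beta*\gamma_{\kappa/2})}{N}\quad\text{if }\epsilon=0. \tag{6}$$

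**Proposition 1.** *$V$ is strictly decreasing unless $\beta$ is a translate of $\alpha$.*

*Proof.* Let $\kappa<\kappa'$, and take an optimizer for $\kappa$. Add an independent $G_k\sim\gamma_{(\kappa'-\kappa)c_k}$ to both $y_k$ and $y_k+d_k$. The resulting laws are feasible in (5) for $\kappa'$, and the couplings have the same cost.

If $V(\kappa')=V(\kappa)$, these couplings are optimal and hence monotone. Since $G_k$ has full support and is independent of $(y_k,d_k)$, monotonicity forces each $d_k$ to be constant. Then $\beta$ is a translate of $\alpha$. ∎

## III. Density Steering with Exponentially Many Components

Throughout, $\kappa=1-e^{-4R}$.

### A. A Gaussian Factor in the Radius

To cover a Gaussian shell with $e^{nR}$ components, a typical component must be wide. Its squared radius then has fluctuations that a small affine control cannot detect.

**Lemma 1.** *Let $t>0$, and let $(X_n,U_n)\in\mathbb R^n\times\mathbb R^n$ have rate $R<\infty$. Suppose that:*

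1. *$X_n$ can be coupled with $Y_n\sim\mathcal N(0,tI)$ at distance $o_P(\sqrt n)$;*
2. *$|U_n|^2=f_n+o_P(\sqrt n)$ for constants $f_n=O(n)$;*
3. *for some constants $f_n'$, the pair $Z_n=(|X_n|^2-f_n')/(2\sqrt n)$, $D_n=X_n^{\mathsf T}U_n/\sqrt n$ converges in law.*

*Then the limit is the law of $(y+G,d)$, where $G\sim\gamma_c$ is independent of $(y,d)$ and $c=e^{-4R}t^2/2$.*

*Proof.* A perturbation of size $o_P(1)$ changes $|X_n|^2$, $|U_n|^2$, and $X_n^{\mathsf T}U_n$ by $o_P(\sqrt n)$. We may therefore assume that $(X_n,U_n)$ is exactly a GMM with $M\le e^{nR+o(n)}$ labels. We drop the subscript $n$.

*Step 1: good labels.* Fix $\delta>0$. Choose $\Gamma$ with $\mathbb P(|Z|>\Gamma)\le\delta/200$. Choose $\eta=\eta_n\to0$ such that the event

$$\mathcal E=\big\{|X-Y|\le\eta\sqrt n,\ \ |Y|^2\ge nt(1-\eta),\ \ \big||U|^2-f_n\big|\le\eta\sqrt n\big\}$$

has probability at least $1-\eta$. Call a label *good* if its weight is at least $\delta/M$, and both $\{|Z|>\Gamma\}$ and $\mathcal E^c$ have conditional probability at most $1/200$. The other labels have total weight at most $2\delta+200\eta$.

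Condition on a good label, with $X\sim\mathcal N(\mu,S)$ and $U\sim\mathcal N(\mu',T)$. All estimates below are uniform over good labels.

A polynomial $\psi$ of degree at most two in Gaussian variables satisfies $\mathbb E\psi^4\le81(\mathbb E\psi^2)^2$ by hypercontractivity [9]. The Paley–Zygmund inequality gives $\mathbb P(\psi^2>\mathbb E\psi^2/4)\ge1/144$ when $\psi\ne0$. Hence $\mathbb P(|\psi|>s)\le1/200$ implies $\mathbb E\psi^2\le4s^2$. Since $\operatorname{Var}|X|^2\ge2\|S\|_F^2$, and likewise for $U$,

$$\|S\|_F^2\le8\Gamma^2n,\qquad \|T\|_F^2\le2\eta^2n. \tag{7}$$

*Step 2: covering.* By Chebyshev's inequality, $|X-\mu|^2\le\operatorname{tr}S+8\Gamma\sqrt n$ with conditional probability at least $3/4$. Thus, with conditional probability at least $1/2$,

$$|Y|^2\ge nt(1-\eta),\qquad |Y-\mu|\le r:=(\operatorname{tr}S+8\Gamma\sqrt n)^{1/2}+\eta\sqrt n.$$

This set has volume at most $(2\pi er^2/n)^{n/2}$. On it, the unconditional density of $Y$ is at most $(2\pi t)^{-n/2}e^{-n(1-\eta)/2}$. Therefore $\delta/(2M)\le(r^2/(nt))^{n/2}e^{n\eta/2}$, which gives

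$$\operatorname{tr}S\ge n\big(te^{-2R}-o(1)\big). \tag{8}$$

*Step 3: extracting the factor.* Write $X=\mu+S^{1/2}g$ and $U=\mu'+Fg+Hg'$, where $g,g'$ are independent standard Gaussians and $FF^{\mathsf T}+HH^{\mathsf T}=T$. By (7), the quadratic part of $X^{\mathsf T}U$ has variance at most

$$2\|S^{1/2}F\|_F^2+\|S^{1/2}H\|_F^2\le2\operatorname{tr}(ST)\le8\Gamma\eta n.$$

So $D$ is within $o(1)$ in $L^2$ of an affine function $\tilde D$ of $(g,g')$. Let $v_1$ be the coefficient of $g$ in $\tilde D$. Also write

$$Z=\text{const}+v_2^{\mathsf T}g+\frac{g^{\mathsf T}Sg}{2\sqrt n}.$$

Split $S=S_b+S_s$ spectrally, with $S_b$ containing the eigenvalues above $n^{1/4}$. Then $\operatorname{tr}S_b\le\|S\|_F^2/n^{1/4}=o(n)$. Let $Q$ be the orthogonal projection onto $\operatorname{range}S_b+\operatorname{span}(v_1,v_2)$, and put $P=I-Q$ and $A=PSP$.

We have $PS=PS_s$, and $S_sQ$ has rank at most two. Consequently,

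$$\|PSQ\|_F^2\le2\sqrt n,\qquad \|A\|_{\rm op}\le n^{1/4},\qquad \operatorname{tr}A\ge\operatorname{tr}S-o(n).$$

The cross term $g^{\mathsf T}PSQg/\sqrt n$ thus vanishes in $L^2$. Up to an $L^2$ error $o(1)$, the pair $(Z,D)$ is a function of $(Qg,g')$ plus $(G',0)$, where

$$G'=\frac{g^{\mathsf T}Ag-\operatorname{tr}A}{2\sqrt n}$$

depends only on $Pg$. By (7) and (8), the variance of $G'$ is bounded and satisfies

$$\operatorname{Var}G'=\frac{\|A\|_F^2}{2n}\ge\frac{(\operatorname{tr}A)^2}{2n^2}\ge c-o(1).$$

Moreover, $\operatorname{tr}A^3/n^{3/2}=O(n^{-1/4})$. By Lyapunov's theorem, $G'$ is asymptotically Gaussian, with variance at least $c$.

*Step 4: mixing the labels.* Let $\mathcal C$ be the set of laws on $\mathbb R^2$ having $\gamma_c\otimes\delta_0$ as a convolution factor. It is convex. It is also weakly closed, since tightness of the convolutions implies tightness of the other factors.

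By Step 3, each good conditional law of $(Z,D)$ is within $o(1)$ of $\mathcal C$ in the bounded-Lipschitz metric. The limit law is therefore within $O(\delta)$ of $\mathcal C$. Let $\delta\to0$. ∎

### B. The Lower Bound

**Theorem 1.** *For the boundary laws (3) and any $R\in[0,\infty]$, every $R$-admissible sequence of policies satisfies*

$$\liminf_{n\to\infty}J_n\ge V(1-e^{-4R}).$$

*Proof.* Pass to a subsequence along which $J_n$ converges to its lower limit, assumed finite. Then $|u_k|=O_P(1)$.

The initial state can be coupled at distance $O_P(1)$ with a standard Gaussian $g$ independent of the noise. Hence $x_k=g+\sqrt{\epsilon_n}\sum_{j<k}w_j+O_P(1)$. This verifies hypotheses 1 and 2 of Lemma 1 with $t=t_k$, and shows that $|x_k|^2/n\to t_k$ in probability.

Write $Z_k=z_k(x_k)$ and $D_k=x_k^{\mathsf T}u_k/\sqrt n$. Then

$$Z_{k+1}=Z_k+D_k+\frac{|u_k|^2}{2\sqrt n}+\frac{\sqrt{\epsilon_n}\,(x_k+u_k)^{\mathsf T}w_k}{\sqrt n}+\frac{\epsilon_n(|w_k|^2-n)}{2\sqrt n}. \tag{9}$$

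The third term vanishes in probability. The sum of the last two converges to $\gamma_{\tau_k}$, asymptotically independently of $(Z_k,D_k)$.

All pairs $(Z_k,D_k)$ are therefore tight, and we may assume that they converge in law. By Lemma 1, their limits have the form $(y_k+G_k,d_k)$, with an independent $G_k\sim\gamma_{(1-\kappa)c_k}$. For $R=\infty$ this is trivially true.

Let $\pi_k$ and $\sigma_k$ be the laws of $y_k$ and $y_k+d_k$. Equation (9) and the boundary conditions give

$$\begin{aligned}
\pi_0*\gamma_{(1-\kappa)c_0}&=\alpha*\gamma_{c_0},\\
\pi_{k+1}*\gamma_{(1-\kappa)c_{k+1}}&=\sigma_k*\gamma_{(1-\kappa)c_k+\tau_k}\qquad(k\le N-2),\\
\beta*\gamma_{c_N}&=\sigma_{N-1}*\gamma_{(1-\kappa)c_{N-1}+\tau_{N-1}}.
\end{aligned}\tag{10}$$

Cancelling Gaussian factors yields exactly the constraints of (5). Finally, $D_k^2\le|u_k|^2|x_k|^2/n$, so Fatou's lemma gives

$$\frac{W_2^2(\pi_k,\sigma_k)}{t_k}\le\frac{\mathbb Ed_k^2}{t_k}\le\liminf\mathbb E|u_k|^2.$$

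Summing over $k$ proves the claim. ∎

### C. Attaining the Bound

**Theorem 2.** *For the boundary laws (3), $J_n^{\rm LP}\to V(0)$ and $J_n^*\to V(1)$.*

*For $0<R<\infty$, some $R$-admissible sequence has $J_n\to V(1-e^{-4R})$. It starts from $\rho_0$ and has the form (2), with linear feedback laws and a separate mixture at each step. Its approximation errors vanish in TV.*

*Proof.* Theorem 1 gives the lower bound in each case, so we prove upper bounds.

*The linear program.* For a pair $(i,j)$, let $\theta_k$ move from $a_i$ to $b_j$ with increments $\theta_{k+1}-\theta_k$ proportional to $t_k$. At step $k$, use the scalar gain that changes the variance from $t_{k,n}+2\theta_k/\sqrt n$ to $t_{k,n}+2\theta_{k+1}/\sqrt n$. This steers component $i$ exactly to component $j$. The step costs

$$n\Big(\sqrt{t_{k,n}+2\theta_{k+1}/\sqrt n}-\sqrt{t_{k,n}+2\theta_k/\sqrt n}\Big)^2\longrightarrow\frac{(\theta_{k+1}-\theta_k)^2}{t_k}.$$

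The total tends to $(b_j-a_i)^2/\sum_kt_k$. An optimal coupling of $\alpha$ and $\beta$ gives $V(0)$.

*The true optimum.* Take $(\pi_k,\sigma_k)$ optimal for $V(1)$. For $k\le N-2$, let $\sigma_k^n$ be the rotation-invariant law with radius $|\sqrt{nt_{k,n}}+Y/\sqrt{t_{k,n}}|$, where $Y\sim\sigma_k$. Set

$$\sigma_{N-1}^n=\sum_j\beta_j\,\mathcal N\big(0,(t_{N-1,n}+2b_j/\sqrt n)I\big),\qquad \pi_0^n=\rho_0,\qquad \pi_{k+1}^n=\sigma_k^n*\mathcal N(0,\epsilon_nI).$$

Then $\pi_N^n=\rho_N$ exactly. Consider $\varrho_k(x)=\sqrt{t_{k,n}}\,(|x|-\sqrt{nt_{k,n}})$, which equals $z_k+o_P(1)$ whenever $z_k$ is tight. By (9) with zero control, its laws under $\pi_k^n$ and $\sigma_k^n$ converge weakly to $\pi_k$ and $\sigma_k$.

They also converge in $W_2$, because $\varrho_k^2$ is uniformly integrable. Indeed, $|\varrho_k|\le2|z_k|$, and $z_k$ is bounded in $L^4$ under the two GMMs and under the laws obtained by setting $Y=0$. Restoring $Y$ changes the radius by at most $|Y|$.

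At step $k$, move the state along its ray according to an optimal coupling of the radii under $\pi_k^n$ and $\sigma_k^n$. This policy is exactly feasible, and its cost tends to $V(1)$.

*Intermediate rates.* Put $\zeta=e^{-2R}$, so that $\kappa=1-\zeta^2$, and fix $\delta>0$. Take an optimizer of (4), set each control to zero when its magnitude exceeds a large constant, and rerun the recursion with the same noises. We obtain a process $(y_k,d_k)$ with bounded controls and cost at most $V(\kappa)$. Its terminal law is within TV distance $\delta$ of $\beta*\gamma_{\kappa c_N}$.

At step $k$, use the continuous label $L=(y_k,d_k,e)$, with $e$ independent and uniform on the unit sphere. Set

$$r=\big(n(1-\zeta)t_{k,n}+2\sqrt n\,y_k\big)_+^{1/2},\qquad h=\frac{d_k}{t_{k,n}\sqrt n}.$$

Given $L$, let

$$X_k\sim\mathcal N\big(re,\ \zeta t_{k,n}(I-ee^{\mathsf T})+n^{-1}ee^{\mathsf T}\big),\qquad X_k^+=(1+h)X_k+\sqrt{\epsilon_n}\,w_k.$$

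Given $(y_k,d_k)$, each squared norm is the square of a scalar Gaussian plus an independent multiple of $\chi^2_{n-1}$. The local limit theorem gives the conditional TV limits

$$z_k(X_k)\to\mathcal N(y_k,\zeta^2c_k),\qquad z_{k+1}(X_k^+)\to\mathcal N(y_k+d_k,\ \tau_k+\zeta^2c_k).$$

The second variance is the sum of $(1-\zeta)\epsilon t_k$, from the direction $e$, and $(\zeta t_k+\epsilon)^2/2$, from its complement. It also equals $\kappa\tau_k+\zeta^2c_{k+1}$.

By dominated convergence and (4), $z_{k+1}(X_k^+)$ and $z_{k+1}(X_{k+1})$ have the same TV limit. The TV distance between rotation-invariant laws equals that between their radii. Identifying vectors with their laws, we obtain

$$\mathrm{TV}(X_0,\rho_0)\to0,\qquad \mathrm{TV}(X_k^+,X_{k+1})\to0,\qquad \limsup\mathrm{TV}(X_{N-1}^+,\rho_N)\le\delta. \tag{11}$$

We next discretize the label by soft covering [10], [11]. Let $\varphi_L$ and $\varphi$ be the conditional and marginal densities of a random vector $X$. For independent labels $L_1,\dots,L_M$ and any $B>0$,

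$$\mathbb E\,\mathrm{TV}\Big(\frac1M\sum_\ell\varphi_{L_\ell},\varphi\Big)\le\mathbb P\big(\varphi_L(X)>B\varphi(X)\big)+\frac12\sqrt{B/M}. \tag{12}$$

To see this, truncate $\varphi_L$ to the set where it is at most $B\varphi$. The empirical average of the truncated densities has pointwise variance at most $B\varphi^2/M$. The remainder contributes the probability term.

For $X=X_k$, the Gaussian density formula gives $\log\varphi_L(X)=-\frac n2\log(2\pi e\zeta t_k)+o_P(n)$. Since $|X|^2/n\to t_k$, the volume bound for a ball gives $\log\varphi(X)\ge-\frac n2\log(2\pi et_k)-o_P(n)$. Thus $\log(\varphi_L/\varphi)(X)\le nR+o_P(n)$. The same bound holds for $X_k^+$, because $(t_k+\epsilon)/(\zeta t_k+\epsilon)\le1/\zeta$.

Take $M=\lceil e^{n(R+\delta)}\rceil$ and $B=e^{n(R+\delta/2)}$. By (12) and the law of large numbers, we can fix labels for which both empirical mixtures have TV error $o(1)$ and the empirical mean of $d_k^2$ tends to $\mathbb Ed_k^2$.

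The policy draws $\ell$ with probability proportional to $\varphi_{L_\ell}(x_k)$ and applies $u_k=h_\ell x_k$. Markov kernels contract TV. By (11) and induction, $(x_k,\ell)$ is therefore within TV distance $o(1)$ of the finite mixture model at every step. The terminal error is at most $\delta+o(1)$.

The scalar controls are bounded, so $|x_k|^2/n$ is bounded in $L^2$ and tends to $t_k$ in $L^1$. Hence $\mathbb E|u_k|^2\to\mathbb Ed_k^2/t_k$. Letting $\delta\to0$ sufficiently slowly with $n$ completes the proof. ∎

Applying Theorem 1 to a sequence of putative counterexamples gives a finite-dimensional statement. For every $\delta>0$, there is $\eta>0$ such that, when $n\ge1/\eta$, every policy with at most $e^{\eta n}$ components per step and Prokhorov errors at most $\eta$ costs at least $J_n^{\rm LP}-\delta$. By Proposition 1, no finite rate reaches the true optimum unless $\beta$ is a translate of $\alpha$.

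### D. Approximation Ratios

We use a result of Chen and Niles-Weed [12, Theorem 2.1]. If two compactly supported scalar laws $\nu,\nu'$ have equal moments below order $m$, and their $m$-th moments differ by $\Delta\ne0$, then

$$\lim_{s\to\infty}s^{m-1}W_2^2(\nu*\gamma_s,\nu'*\gamma_s)=\frac{\Delta^2}{m\cdot m!}. \tag{13}$$

Fix $m\ge2$ and $a>0$. Let $\alpha$ and $\beta$ be the laws of $a$ times a $\mathrm{Binomial}(m,1/2)$ variable, conditioned on that variable being even and odd, respectively. They have $m+1$ atoms in total. By the finite-difference identity, their moments first differ at order $m$. Write $V_a$ for the resulting value function.

**Corollary 1.** *For every $N\ge1$ and $\epsilon\ge0$, $V_a(0)/V_a(1)\to\infty$ as $a\to0$. For $0<\kappa<1$,*

$$\limsup_{a\to0}\frac{V_a(\kappa)}{V_a(1)}\ge\kappa^{-(m-1)}.$$

*If $\epsilon=0$, the limit exists and equals $\kappa^{-(m-1)}$. In all cases, if $C>1$ and $e^{4R}<(m-1)/\log C$, there is $a>0$ such that every $R$-admissible sequence has $\liminf J_n/J_n^*>C$.*

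*Proof.* Applying control only at the last step and using (13) gives

$$0<V_a(1)\le\frac{W_2^2(\alpha*\gamma_{c_{N-1}},\beta*\gamma_{c_{N-1}})}{t_{N-1}}=O(a^{2m}). \tag{14}$$

By (6), $V_a(0)$ is a positive multiple of $a^2$, which proves the first claim.

Put $s=\kappa^{-1/2}$. Scaling (4) gives $V_a(\kappa)=\kappa V_{sa}(1)$. Suppose $V_{sa}(1)/V_a(1)\le B<s^{2m}$ for all $a\le a_0$. Then $V_{a_0s^{-j}}(1)\ge B^{-j}V_{a_0}(1)$ for all $j$, contradicting (14). This proves the bound on the upper limit. For $\epsilon=0$, combine (6) and (13).

The last claim follows from Theorems 1 and 2 and the inequality $-\log\kappa\ge e^{-4R}$. ∎

## IV. Schrödinger Bridges

For a path law $p$, put $v_k=x_{k+1}-x_k$. The chain rule and convexity give

$$K_n\ge\sum_kK_{k,n},\qquad K_{k,n}=\mathrm D_{\rm KL}\big(\mathrm{law}(x_k,v_k)\,\big\|\,\mathrm{law}(x_k)\otimes\mathcal N(0,\epsilon_nI)\big). \tag{15}$$

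We will also use the standard entropy inequality

$$\nu(\mathcal A)\log\frac1{\nu'(\mathcal A)}\le\mathrm D_{\rm KL}(\nu\|\nu')+\log2. \tag{16}$$

### A. Vanishing Noise

**Theorem 3.** *Let $0<\epsilon_n\to0$, at any speed, and take the boundary laws (3). For $R\in[0,\infty]$, the least value of $\liminf2\epsilon_nK_n$ over $R$-admissible path laws is attained and equals*

$$V(\kappa)=\frac1NW_2^2(\alpha*\gamma_{\kappa/2},\beta*\gamma_{\kappa/2}),\qquad\kappa=1-e^{-4R}.$$

*For the chain of [1], $2\epsilon_nK_n\to V(0)$, while $2\epsilon_nK_n^*\to V(1)$.*

*Proof.* The path law of an $R$-admissible policy is $R$-admissible. All upper bounds thus follow from Theorem 2 and $K_n\le J_n/(2\epsilon_n)$.

For the lower bound, pass to a subsequence on which $\epsilon_nK_n$ converges to its lower limit, assumed finite. Fix $\eta>0$. Under the reference law in (15), the $\chi^2$ tail bound gives

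$$\mathbb P\big(\big||v_k|^2-n\epsilon_n\big|>\eta\sqrt n\big)\le2\exp\Big(-\frac18\min\Big\{\frac{\eta^2}{\epsilon_n^2},\frac{\eta\sqrt n}{\epsilon_n}\Big\}\Big).$$

The magnitude of the exponent is of larger order than $1/\epsilon_n$. By (16), $|v_k|^2=n\epsilon_n+o_P(\sqrt n)$ under $p$. In particular, $|v_k|=o_P(\sqrt n)$, so hypotheses 1 and 2 of Lemma 1 hold for $(x_k,v_k)$ with $t=1$. With $D_k=x_k^{\mathsf T}v_k/\sqrt n$, we also have $Z_{k+1}=Z_k+D_k+o_P(1)$.

Let $\xi_k=x_k^{\mathsf T}v_k/|x_k|$, using any fixed direction when $x_k=0$. Under the reference law, $\xi_k\sim\gamma_{\epsilon_n}$. The Donsker–Varadhan inequality gives, for $0<\theta<1$,

$$\theta\,\mathbb E\xi_k^2\le2\epsilon_nK_{k,n}-\epsilon_n\log(1-\theta).$$

Hence $D_k$ is tight. Along a subsequence where it converges in law to $d_k$, Fatou's lemma and $\theta\to1$ give $\mathbb Ed_k^2\le\liminf2\epsilon_nK_{k,n}$. Lemma 1 now yields (10) with $\tau_k=0$, and we conclude as in Theorem 1. ∎

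### B. Fixed Noise

At fixed noise, the increment has radial fluctuations of its own. We need a version of Lemma 1 that treats two quadratic forms jointly.

**Lemma 2.** *Let $\xi_n\in\mathbb R^{2n}$ have rate $0$ and admit a coupling with a standard Gaussian $Y_n$ at distance $o_P(\sqrt n)$. Let $A_n^1,A_n^2$ be symmetric matrices with bounded operator norms and $2\operatorname{tr}(A_n^iA_n^j)/n\to C_{ij}$. Then every weak limit of*

$$\Big(\frac{\xi_n^{\mathsf T}A_n^i\xi_n-\operatorname{tr}A_n^i}{\sqrt n}\Big)_{i=1,2}$$

*has $\mathcal N(0,C)$ as a convolution factor.*

*Proof.* As before, assume that $\xi$ is exactly a GMM with $M=e^{o(n)}$ labels. Fix $\delta\in(0,1/2)$. For a suitable $\eta_n\to0$, all labels outside a set of weight $\delta+o(1)$ have weight at least $\delta/M$ and satisfy $\mathbb P(|\xi-Y|>\eta_n\sqrt n\mid\ell)\le1/4$.

Take such a component $\mathcal N(\mu,S)$. Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalues below $1-\delta$, and let $r$ be its rank. We claim that $r=o(n)$, uniformly over these labels.

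Otherwise, $r$ is of order $n$ along a subsequence, and $|\Pi(Y-\mu)|^2\le(1-\delta/2)r$ with conditional probability at least $1/2$. Centered balls have the largest Gaussian measure, so the unconditional probability of this event is at most

$$\mathbb P\big(\chi_r^2\le(1-\delta/2)r\big)\le e^{-\delta^2r/16}.$$

This contradicts the lower bound on the weight.

Given the label, write $\xi=\xi'+\sqrt{1-\delta}\,(I-\Pi)g$, with $g$ standard Gaussian and independent of $\xi'$. Condition on $\xi'$ as well. The two statistics are now quadratic polynomials in $g$, with linear coefficients in the range of $I-\Pi$.

Let $Q$ project onto the span of these two coefficients, and put $P=I-\Pi-Q$. Since $\operatorname{rank}Q\le2$, the cross terms between $Pg$ and $Qg$ are $O(n^{-1/2})$ in $L^2$. Up to this error, the statistics are a function of $Qg$ plus the independent vector

$$\Big((1-\delta)\,\frac{g^{\mathsf T}PA^iPg-\operatorname{tr}(PA^iP)}{\sqrt n}\Big)_{i=1,2}.$$

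The projection $P$ has corank $o(n)$. By Lyapunov's theorem, this vector converges to $\mathcal N(0,(1-\delta)^2C)$, uniformly in the label and in $\xi'$. Step 4 of the proof of Lemma 1, followed by $\delta\to0$, finishes the argument. ∎

**Theorem 4.** *Let $\epsilon_n=\epsilon>0$, take the boundary laws (3), and put $\Lambda=W_2^2(\alpha,\beta)/(c_N-c_0)$. Every $0$-admissible sequence of path laws satisfies*

$$\liminf K_n\ge\frac\Lambda2-\frac N2\log\Big(1+\frac\Lambda N\Big). \tag{17}$$

*On the other hand, $\limsup K_n^{\rm LP}\le\Lambda/2$ and $\limsup K_n^*\le V(1)/(2\epsilon)$.*

*Proof.* Pass to a subsequence on which $K_n$ converges to its lower limit, assumed finite, and put $w_k=v_k/\sqrt\epsilon$. Talagrand's inequality [13] states that $W_2^2(\nu,\mathcal N(0,I))\le2\mathrm D_{\rm KL}(\nu\|\mathcal N(0,I))$. Applied conditionally on $x_k$, it couples $w_k$ at distance $O_P(1)$ with a standard Gaussian independent of $x_k$. By induction and gluing, $\xi=(x_k/\sqrt{t_k},w_k)$ is within $O_P(1)$ of a standard Gaussian in $\mathbb R^{2n}$.

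The statistics $Z_k$ and $\Delta_k=Z_{k+1}-Z_k$ are those of Lemma 2, with

$$A^1=\frac12\begin{pmatrix}t_kI&0\\0&0\end{pmatrix},\qquad A^2=\frac12\begin{pmatrix}0&\sqrt{\epsilon t_k}\,I\\\sqrt{\epsilon t_k}\,I&\epsilon I\end{pmatrix},\qquad C=\operatorname{diag}(c_k,\tau_k).$$

Under the reference law in (15), $\Delta_k$ converges to $\gamma_{\tau_k}$. By (16), it is tight under $p$. Along a further subsequence, $(Z_k,\Delta_k)$ therefore converges to $(y_k+G_k,d_k+G_k')$, where $(G_k,G_k')\sim\mathcal N(0,C)$ is independent of $(y_k,d_k)$.

Cancelling Gaussian factors shows that $y_0\sim\alpha$, that $y_{k+1}$ has the law of $y_k+d_k$, and that $y_{N-1}+d_{N-1}\sim\beta$. With $e_k=\mathbb Ed_k^2/\tau_k$,

$$W_2(\alpha,\beta)\le\sum_k\sqrt{\tau_ke_k}\le\Big((c_N-c_0)\sum_ke_k\Big)^{1/2}.$$

Thus $\sum_ke_k\ge\Lambda$. Data processing, lower semicontinuity, and the maximum-entropy property of Gaussians give

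$$\liminf K_{k,n}\ge\mathrm D_{\rm KL}\big(\mathrm{law}(d_k+G_k')\,\|\,\gamma_{\tau_k}\big)\ge\tfrac12\big(e_k-\log(1+e_k)\big).$$

The right side is convex and increasing in $e_k$, so summation proves (17).

For the linear program, fix $(i,j)$ and set $h=(b_j-a_i)/(c_N-c_0)$ and $\theta_k=a_i+h(c_k-c_0)$. Use the transitions $\mathcal N(s_kx_k,s_k\epsilon I)$, choosing $s_k>0$ so that the state variance at every time $k$ is exactly $t_k+2\theta_k/\sqrt n$. Expanding the variance equation gives $s_k=1+\epsilon h/\sqrt n+O(1/n)$. The step costs

$$\frac{n(s_k-1)^2(t_k+2\theta_k/\sqrt n)}{2\epsilon}+\frac n2(s_k-1-\log s_k)\longrightarrow\frac{\tau_kh^2}2.$$

Summing and optimally coupling $\alpha$ with $\beta$ gives $\Lambda/2$. The bound on $K_n^*$ follows from Theorem 2. ∎

## V. Connections with Existing Literature

### A. Exact and Approximate Splitting

For $N=1$ and no noise, $J_n^{\rm LP}$ is the squared mixture Wasserstein distance of [4], [5]. Delon and Desolneux [5] show that finite GMM couplings with exact marginals cannot improve on it. Their argument uses identifiability, which does not apply when the marginals are only approximated. On the family (3), Theorem 1 extends their conclusion to approximate marginals and subexponentially many components. Theorem 2 identifies the improvement at each exponential rate.

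The closest error analysis is Huang's [8], which fixes the dimension and the Gaussian components of the bridge. Our lower bounds range over all choices of components. Huang also proves an approximation error $O(M^{-1/n}\log^2M)$, with dimension-dependent constants, for $M$-component mixture *potentials* of the kind used in [14]. Such potentials need not produce GMM marginals, and our results make no claim about them. Bounds for approximating a Gaussian location mixture by a finite one appear in [15]; they concern density error rather than steering cost.

### B. Origin of the Tools

Step 2 of Lemma 1 is the sphere-covering converse of Gaussian rate–distortion theory [16]. Soft covering goes back to Wyner [10], and (12) is a standard one-shot form [11]. Gaussian factors in limits of quadratic forms are classical [17], as is moment matching for smoothed measures [12].

The contribution here is to show that the factor survives mixing over exponentially many arbitrary covariances, that it is independent of the radial control, and that it accounts for the entire excess cost.

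## VI. Examples

*Example 1: one component to two.* Let $\epsilon_n=0$, $\rho_0=\mathcal N(0,I)$, and

$$\rho_N=\tfrac12\mathcal N\big(0,(1-2a/\sqrt n)I\big)+\tfrac12\mathcal N\big(0,(1+2a/\sqrt n)I\big).$$

Equations (6) and (13) give the following costs, with $n\to\infty$ first and then $a\to0$.

| Policy class | Limiting cost |
|---|---|
| The policy of [1] | $a^2/N$ |
| Best with $e^{o(n)}$ components | $a^2/N$ |
| Best with $e^{nR+o(n)}$ components, $R>0$ | $\sim a^4/\big(2N(1-e^{-4R})\big)$ |
| Unrestricted | $\sim a^4/(2N)$ |

In this regime, the threshold for a factor-two approximation is $2^{n/4}$ components, to exponential order. An asymptotically optimal unrestricted policy merely moves the state along its ray.

*Example 2: two components to two.* Fix any $N\ge1$ and $\epsilon>0$, and let

$$\alpha=\tfrac14\delta_0+\tfrac34\delta_{2a},\qquad \beta=\tfrac34\delta_a+\tfrac14\delta_{3a}.$$

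Here $W_2^2(\alpha,\beta)=a^2$. As $a\to0$, the lower bound (17) is asymptotic to $a^4/(4N(c_N-c_0)^2)$. By Theorem 4 and (14) with $m=3$, $\limsup K_n^*=O(a^6)$. Every $0$-admissible SB construction therefore exceeds the optimum by a factor of order at least $a^{-2}$. This includes the Markov chain of [1] with any choice of weights and subexponentially many Gaussian chains, provided it meets the boundary laws up to vanishing error.

## VII. Conclusions

For the isotropic family (3) and a fixed horizon, we found the exact asymptotic trade-off between mixture size and cost, for density steering at every noise level and for Schrödinger bridges at vanishing noise. In both settings, the construction of [1] is asymptotically optimal among all subexponential GMM constructions, although its ratio to the true optimum is unbounded over the family. At fixed noise, we obtained a lower bound for the bridge at rate zero. Its exact trade-off remains open, as does the case of a horizon that grows with the dimension.

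## References

[1] G. Rapakoulias, F. Liu, and P. Tsiotras, "Schrödinger bridges and density steering problems for Gaussian mixtures models in discrete-time," arXiv:2604.01144, 2026.

[2] I. Balci and E. Bakolas, "Density steering of Gaussian mixture models for discrete-time linear systems," *American Control Conference*, 2024.

[3] G. Rapakoulias, A. R. Pedram, F. Liu, L. Zhu, and P. Tsiotras, "Go with the flow: Fast diffusion for Gaussian mixture models," *NeurIPS*, 2025.

[4] Y. Chen, T. T. Georgiou, and A. Tannenbaum, "Optimal transport for Gaussian mixture models," *IEEE Access*, vol. 7, 2019.

[5] J. Delon and A. Desolneux, "A Wasserstein-type distance in the space of Gaussian mixture models," *SIAM J. Imaging Sciences*, vol. 13, 2020.

[6] S. Ganguly, G. Rapakoulias, and P. Tsiotras, "Lifted Schrödinger bridges for Gaussian mixture endpoints: Projection gaps and path-space obstructions," arXiv:2605.24795, 2026.

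[7] P. Del Moral, A. Jasra, and K. Zhao, "On bridging mixture distributions," arXiv:2608.13383, 2026.

[8] H. Huang, "When are lifted Schrödinger bridges between Gaussian mixtures optimal? Sharp asymptotics and two-sided bounds," arXiv:2612.19588, 2026.

[9] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[10] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Information Theory*, vol. 21, 1975.

[11] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Information Theory*, vol. 59, 2013.

[12] H.-B. Chen and J. Niles-Weed, "Asymptotics of smoothed Wasserstein distances," *Potential Analysis*, vol. 56, 2022; arXiv:2005.00738.

[13] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, vol. 6, 1996.

[14] A. Korotin, N. Gushchin, and E. Burnaev, "Light Schrödinger bridge," *ICLR*, 2024.

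[15] Y. Ma, Y. Wu, and P. Yang, "On the best approximation by finite Gaussian mixtures," arXiv:2404.08913, 2024.

[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[17] B. A. Sevastyanov, "A class of limit distributions for quadratic forms of normal stochastic variables," *Theory of Probability and Its Applications*, vol. 6, 1961.
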